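# On the Metric Distortion of Chatterjee's Sample Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distance $1-\xi_n$ obtained from Chatterjee's sample correlation is known to violate the triangle inequality. We determine by how much. On $n$ observations without ties, the triangle inequality holds up to a factor $\sqrt{n/2}$, and the inequality for chains of $k$ steps holds up to a factor $n/(k!\,n)^{1/k}$. Explicit tables attain these factors asymptotically, leading constant included, whenever $2\le k=o(\log n)$. For tie-free tables with at least $\log n$ variables, the worst-case distortion from a quasi-metric has order $n/\log n$.

*Keywords:* Relaxed triangle inequality, Metric distortion, Rank correlation

## 1 Introduction

Variables are often clustered by turning a correlation coefficient into a distance. Many guarantees for clustering and search survive when the triangle inequality holds only up to a factor, and they weaken as the factor grows. Once a distance is known not to be a metric, the size of this factor is therefore the next thing to find.

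We study this question for the coefficient of Chatterjee (2021). Consider a table with $n\ge3$ rows whose columns are *tie-free*, meaning that no column repeats a value. Independent samples from a law with continuous marginals are almost surely of this kind. For columns $X,Y$, list the rows in increasing order of $X$, and let $r_1,\dots,r_n$ be their ranks in $Y$. Chatterjee's sample correlation is

$$\xi_n(X,Y)=1-\frac{3L(X,Y)}{n^2-1},\qquad\text{where}\qquad L(X,Y)=\sum_{i=1}^{n-1}|r_{i+1}-r_i|.$$

For independent samples from a fixed law, $\xi_n$ converges almost surely to the dependence measure $\xi$ of Dette et al. (2013); see Chatterjee (2021, Theorem 1.1). When $Y$ is uniform on $[0,1]$, the limit is given by

$$1-\xi(X,Y)=6\int_0^1 \mathrm E\big[\operatorname{Var}(\mathbf 1_{\{Y\ge t\}}\mid X)\big]\,dt. \tag{1}$$

Chierichetti et al. (2025) considered the directed distance $1-\xi$, together with the symmetric distances obtained from the average, the minimum, and the maximum of $\xi(X,Y)$ and $\xi(Y,X)$. The versions computed from data are $d_n=1-\xi_n$ and

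$$\begin{aligned}
d_n^{\rm avg}(X,Y)&=\tfrac12\big(d_n(X,Y)+d_n(Y,X)\big),\\
d_n^{\min}(X,Y)&=\max\{d_n(X,Y),d_n(Y,X)\},\\
d_n^{\max}(X,Y)&=\min\{d_n(X,Y),d_n(Y,X)\}.
\end{aligned}$$

The superscript names the operation applied to the coefficients. For the population distances, Chierichetti et al. proved that the last one violates the triangle inequality by an unbounded factor. For the other three, they found a violation by a factor of about $1.09$ and by an additive amount of about $0.05$. They asked whether these three satisfy an approximate triangle inequality, and they suggested that the additive amount can be improved.

**Our Contributions.** Let $D$ be any of $d_n$, $d_n^{\rm avg}$, $d_n^{\min}$. Our main result is that all tie-free columns $X_0,\dots,X_k$ satisfy

$$D(X_0,X_k)\le \frac{n}{(k!\,n)^{1/k}}\sum_{j=1}^k D(X_{j-1},X_j), \tag{2}$$

and that the factor is attained up to $1+o(1)$ when $n\to\infty$ and $2\le k=o(\log n)$. In particular, the worst violation of the triangle inequality is by a factor $(1+o(1))\sqrt{n/2}$.

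For $d_n$ and $d_n^{\min}$, the largest additive violation of the triangle inequality on tie-free data is

$$\frac32-\sqrt{\frac 8n}+O\!\left(\frac1n\right).$$

We also find, up to absolute constants, how far $D$ can be from a (quasi-)metric on a tie-free table of any given size. The answer is $\Theta(n/\log n)$ once there are at least $\log n$ columns.

In the same range of $k$, the optimal factor is asymptotically unchanged if $d_n$ is normalized to vanish on identical columns. For $d_n^{\max}$, in contrast, the factor for triangles is $\Theta(n)$.

Finally, for fixed $k\ge2$, violations of order $n^{1-1/k}$ occur with probability tending to one in independent samples from a suitable law depending on $n$. The same laws show that no constant factor works for the population distances, which answers the question above.

**Related Work.** The closest work is Chierichetti et al. (2025). We know of no earlier bound on how the violations grow with $n$. Distances based on $\xi$ are used for clustering by Fuchs and Wang (2024). Bücher and Dette (2024) discuss the sensitivity of $\xi$ to fine rearrangements, which our examples also exploit. Fagin et al. (2003) showed that inequalities of the form (2) for chains of all lengths are equivalent to being within a constant factor of a metric, and we use their shortest-path argument. Extreme values of $L$ for a single permutation are studied by Daly and Vojtěchovský (2015) and by Brualdi and Dahl (2019). Our problem concerns $L$ under composition of permutations.

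The upper bound draws on ideas from analysis. Bounding an increment of a function through an auxiliary function at the two endpoints is the viewpoint of Hajłasz (1996); see Lahti and Tuominen (2013) for bounded variation. Crippa and De Lellis (2008) applied such bounds to pairs of points carried by a flow, in connection with the mixing problem of Bressan (2003). Those estimates use maximal functions. To obtain the exact constant, we build the auxiliary function from intervals that grow and merge. This adapts the ball construction of Sandier (1998) and Jerrard (1999), and it resembles the sandpile model of Aronsson et al. (1996). The order in which we choose its parameters imitates the greedy rule of Edmonds (1970).

**Notation.** All columns are tie-free and have $n$ rows, and logarithms are natural. Two rows are *adjacent* in $X$ if their ranks in $X$ are consecutive. The *length* of a pair of rows in $Y$ is the absolute difference of their ranks in $Y$. Thus $L(X,Y)$ is the total length in $Y$ of the pairs adjacent in $X$. For $k\ge1$ and $s,x\ge0$, put

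$$w_k(s)=\frac{s^k}{k!},\qquad \gamma_k(x)=w_k^{-1}(x)=(k!\,x)^{1/k}.$$

We write $\mathcal D=\{d_n,d_n^{\rm avg},d_n^{\min}\}$, and $a\sim b$ when $a/b\to1$. Constants in $O_k(\cdot)$ may depend on $k$.

**Organization.** Section 2 contains the upper bounds. Section 3 gives the matching constructions and the distortion. Section 4 treats two other distances, and Section 5 treats random samples. Section 6 lists what remains open.

## 2 Upper Bound

Both upper bounds follow from one inequality for compositions of permutations.

**Lemma 1.** *Let $k\ge1$ and let $X_0,\dots,X_k$ be tie-free columns. Let $r_1,\dots,r_n$ be the ranks in $X_k$ of the rows listed in increasing order of $X_0$. Then*

$$\Big(\sum_{i=1}^{n-1}|r_{i+1}-r_i|^{1/k}\Big)^{k}\le\frac{k^k}{k!}\prod_{j=1}^k L(X_{j-1},X_j).$$

If rank differences obeyed the chain rule, Hölder's inequality would give the lemma with constant $1$. They do not, because many pairs can straddle the same jump and all be stretched by it. However, the pairs that share a jump cannot all be short beforehand. The constant $k^k/k!$ measures this trade-off, and Theorem 5 shows that it is optimal.

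We first derive the consequences.

**Theorem 2.** *Let $X_0,\dots,X_k$ be tie-free columns.*

*(i) For every $k\ge1$ and $D\in\mathcal D$, inequality (2) holds.*

*(ii) For fixed $k\ge2$ and $D\in\{d_n,d_n^{\min}\}$,*

$$D(X_0,X_k)-\sum_{j=1}^kD(X_{j-1},X_j)\le\frac32-\frac{3k}{k+1}\cdot\frac{\gamma_k(n)}{n}+O_k(n^{-2}).$$

*Proof.* It suffices to treat $d_n$. The other cases follow by applying the result to the chain and to its reverse. Write $L_j=L(X_{j-1},X_j)$. Lemma 1 and the AM–GM inequality give

$$\sum_{i=1}^{n-1}\gamma_k(|r_{i+1}-r_i|)\le\sum_{j=1}^kL_j. \tag{3}$$

By concavity, $\gamma_k(x)\ge x\gamma_k(n)/n$ on $[0,n]$. This proves (i).

For (ii), let $\psi(x)=\max\{x-\gamma_k(x),0\}$, which is convex and nondecreasing on $[0,\infty)$. We have

$$|r_{i+1}-r_i|\le\tfrac12\big(|2r_i-n-1|+|2r_{i+1}-n-1|\big).$$

Using (3), and then Jensen's inequality twice,

$$L(X_0,X_k)-\sum_jL_j\le\sum_{i}\psi(|r_{i+1}-r_i|)\le\sum_{r=1}^n\psi(|2r-n-1|)\le\int_0^n\psi(x)\,dx.$$

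The integral is $\frac{n^2}{2}-\frac{k}{k+1}n\gamma_k(n)+O_k(1)$. Multiply by $3/(n^2-1)$. □

The proof of Lemma 1 rests on the following pointwise estimate.

**Lemma 3.** *Let $k\ge1$, and let $\mu$ be a finite nonnegative measure on $\mathbb R$ with finite support. There is a function $\phi\ge0$ with $\int\phi=\mu(\mathbb R)$ such that, for all $x<y$,*

$$\gamma_{k+1}\big(\mu((x,y))\big)\le\gamma_k(y-x)+\frac{\phi(x)+\phi(y)}2 .$$

*Proof of Lemma 1.* Let $e$ range over the $n-1$ pairs adjacent in $X_0$, and let $\ell_j(e)$ be the length of $e$ in $X_j$.

Fix $2\le j\le k$ and a finite measure $\mu$ on $\{\frac32,\frac52,\dots,n-\frac12\}$. If the rows of $e$ have ranks $x<y$ in $X_{j-1}$, write $\mu(e)=\mu((x,y))$. Shifting both $x$ and $y$ by $\theta\in(-\frac12,\frac12)$ changes neither this mass nor $y-x$. Apply Lemma 3, with $j-1$ in place of $k$, to the shifted points, and average over $\theta$. With

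$$q(e)=\frac12\int_{-1/2}^{1/2}\big(\phi(x+\theta)+\phi(y+\theta)\big)\,d\theta\ \ge 0,$$

we obtain

$$\gamma_j(\mu(e))\le\gamma_{j-1}(\ell_{j-1}(e))+q(e),\qquad\sum_eq(e)\le\mu(\mathbb R). \tag{4}$$

The second inequality holds because each row belongs to at most two of the pairs $e$.

Now fix $\lambda>0$. Give the point $i+\frac12$ a mass equal to $\lambda$ times the length in $X_j$ of the pair having ranks $i,i+1$ in $X_{j-1}$. Then $\mu(\mathbb R)=\lambda L_j$ and $\mu(e)\ge\lambda\ell_j(e)$. Put $T_j=\sum_e\gamma_j(\ell_j(e))$. Summing (4) gives

$$\lambda^{1/j}\,T_j\le T_{j-1}+\lambda L_j .$$

The choice $\lambda=T_{j-1}/((j-1)L_j)$ yields

$$\Big(\frac{T_j}{j}\Big)^j\le\Big(\frac{T_{j-1}}{j-1}\Big)^{j-1}L_j .$$

Since $T_1=L_1$, we conclude that $(T_k/k)^k\le\prod_jL_j$, which is the claim. □

It remains to construct $\phi$. For a single atom of mass $M$ at the origin, one can take $\phi(x)=\max\{\gamma_{k+1}(M)-\gamma_k(2|x|),0\}$. In general, we start such a profile at every atom and let the level sets merge.

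*Proof of Lemma 3.* Write $w=w_k$ and $\gamma=\gamma_k$. For $s,\ell\ge0$, define

$$g_s(\ell)=w(\gamma(\ell)+s).$$

Then $g_s\circ g_{s'}=g_{s+s'}$. By the binomial theorem, $g_s(\ell)-\ell$ is a nonnegative combination of $1,\ell^{1/k},\dots,\ell^{(k-1)/k}$. Hence $g_s(\ell)-\ell$ is nondecreasing in $\ell$, and $g_s$ is increasing and subadditive.

A *seed* is a point $z\in\mathbb R$ together with a height $h\ge0$. Given a finite set $S$ of seeds, we define sets $\Omega_t(S)$, for $t\ge0$, by letting the level $t$ decrease. The set is empty above the largest height, and it then evolves by three rules.

- When $t$ reaches the height of a seed, the point of that seed is added.
- While $t$ drops by $s$, each component keeps its midpoint, and its length changes from $\ell$ to $g_s(\ell)$.
- As soon as components touch, they continue as one component.

Thus $\Omega_t(S)$ is a finite union of closed intervals, each containing a seed. There are finitely many additions and mergers, which we call *events*. An event does not change the total length. Define

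$$\phi_S(x)=\sup\big(\{0\}\cup\{t:x\in\Omega_t(S)\}\big),\qquad A(S)=\int\phi_S=\int_0^\infty|\Omega_t(S)|\,dt .$$

*Step 1: comparison and continuity.* Between events, each endpoint of a component moves outward by $(g_s(\ell)-\ell)/2$, which is nondecreasing in $\ell$. So if one evolving set is contained in another, it stays contained, provided that every point added to the first already lies in the second. In particular, adding seeds or raising heights can only increase $\Omega_t$, $\phi_S$, and $A$.

Let $S+\epsilon$ denote $S$ with all heights raised by $\epsilon$. Then $\Omega_{t+\epsilon}(S+\epsilon)=\Omega_t(S)$, so

$$A(S+\epsilon)\le A(S)+\epsilon\,|\Omega_0(S+\epsilon)|.$$

The last length is bounded when the points are fixed and the heights are bounded. Together with monotonicity, this shows that $A$ is continuous in each height.

*Step 2: subadditivity.* We claim that

$$A(S\cup S')\le A(S)+A(S'). \tag{5}$$

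By Step 1, each component of $\Omega_t(S)$ or $\Omega_t(S')$ lies in a component of $\Omega_t(S\cup S')$. For a component $I$ of the latter set, let $I_1,\dots,I_m$ be the components of the two smaller processes that it contains. There is at least one, since $I$ contains a seed that has been added.

The inequality $|I|\le\sum_i|I_i|$ holds when $I$ is a new point. It is preserved at the events of all three processes. It is also preserved between events, because

$$g_s(|I|)\le g_s\Big(\sum_i|I_i|\Big)\le\sum_ig_s(|I_i|).$$

Summing over $I$ and integrating over $t$ proves (5).

*Step 3: two values bound the area.* We claim that if all seeds of $S$ lie in $(x,y)$, then

$$\gamma_{k+1}(A(S))\le\gamma(y-x)+\frac{\phi_S(x)+\phi_S(y)}2. \tag{6}$$

Write $\Omega_t=\Omega_t(S)$, $\alpha=\phi_S(x)$, and $\beta=\phi_S(y)$. By symmetry, assume $\alpha\ge\beta$.

For $t>\beta$, the set $\Omega_t$ misses $y$. Each of its components contains a seed, so it lies to the left of $y$. Since the endpoints move continuously, $\Omega_\beta\subseteq(-\infty,y]$. Likewise $\Omega_\alpha\subseteq[x,\infty)$. Let $J=[x',y]$ be the smallest interval containing $[x,y]\cup\Omega_\beta$, and set $H=\gamma(|J|)+\beta$.

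Whenever $\Omega_t$ is nonempty, we have

$$\gamma(|\Omega_t|)\le H-t. \tag{7}$$

For $t\le\beta$, this follows from Step 1 by comparison with the single interval $J$ evolving from level $\beta$, since $J$ contains all the seeds. For $t>\beta$, subadditivity of $g_s$, applied between successive events, gives $g_{t-\beta}(|\Omega_t|)\le|\Omega_\beta|\le|J|$. This is again (7).

Consequently $A(S)\le\int_0^Hw(H-t)\,dt=w_{k+1}(H)$. To prove (6), it remains to show that

$$H\le\gamma(y-x)+\frac{\alpha+\beta}2.$$

If $\alpha=\beta$, then $J=[x,y]$ and equality holds. Suppose that $\alpha>\beta$. Then $x$ is the leftmost point of $\Omega_\alpha$, and (7) gives $H\ge\alpha$. No seed lies to the left of $x$. Hence, as $t$ falls from $\alpha$ to $\beta$, the leftmost point moves continuously from $x$ to $x'$. Between events its speed is $\frac12w'(\gamma(\ell))$, where $\ell$ is the length of the leftmost component. By (7), this speed is at most $\frac12w'(H-t)$. Therefore

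$$x-x'\le\frac{w(H-\beta)-w(H-\alpha)}2 .$$

Since $|J|=w(H-\beta)$ and $w$ is convex,

$$y-x=|J|-(x-x')\ge\frac{w(H-\beta)+w(H-\alpha)}2\ge w\Big(H-\frac{\alpha+\beta}2\Big).$$

Applying $\gamma$ completes the proof of (6).

*Step 4: choosing the heights.* Let $\mu$ have atoms $z_1<\dots<z_N$ with masses $\mu_1,\dots,\mu_N$. Place a seed at each atom, and write $S_{a,b}$ for the seeds at $z_a,\dots,z_b$. Choose the heights $h_1,h_2,\dots$ in turn so that

$$A(S_{1,i})=\mu_1+\dots+\mu_i .$$

This is possible by continuity. Indeed, $h_i=0$ leaves the previous area unchanged, while $A(S_{1,i})\ge w_{k+1}(h_i)\to\infty$ as $h_i\to\infty$.

Take $\phi=\phi_{S_{1,N}}$, so that $\int\phi=\mu(\mathbb R)$. If $(x,y)$ contains no atom, there is nothing to prove. If it contains exactly $z_a,\dots,z_b$, then (5) gives

$$\mu((x,y))=A(S_{1,b})-A(S_{1,a-1})\le A(S_{a,b}).$$

Apply (6) to $S_{a,b}$ and use $\phi_{S_{a,b}}\le\phi$. □

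## 3 Lower Bound

We now construct tables that match Theorem 2. Number the rows $1,\dots,n$. In this section, a *partition* is a partition of the rows into intervals, called blocks.

To *fold* a block, list its rows of one parity in decreasing order, followed by its rows of the other parity in increasing order. For a partition $\mathcal P$, let $X_{\mathcal P}$ be a column whose increasing order lists the folded blocks from left to right. The first block starts with an odd row. Every later block of size at least two starts with the parity on which the preceding block ended.

For example, three nested partitions of ten rows give the following orders.

| Column | Block sizes | Rows in increasing order |
|---|---|---|
| $X_0$ | all $1$ | 1, 2, 3, 4, 5, 6, 7, 8, 9, 10 |
| $X_1$ | $1,2,3,4$ | 1; 3, 2; 6, 4, 5; 9, 7, 8, 10 |
| $X_2$ | $10$ | 9, 7, 5, 3, 1, 2, 4, 6, 8, 10 |

Here $L(X_0,X_1)=19$ and $L(X_1,X_2)=21$, while $L(X_0,X_2)=45$.

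When $\mathcal P$ refines $\mathcal Q$, we call their blocks *children* and *parents*, respectively. For a child $B$, let $\nu(B)$ be the number of rows of its parent that are at most $\max B$. Put

$$E(\mathcal P,\mathcal Q)=\sum_{B\in\mathcal P}\nu(B).$$

**Lemma 4.**

*(i) If $\mathcal P$ refines $\mathcal Q$, then $L(X_{\mathcal P},X_{\mathcal Q})\le E(\mathcal P,\mathcal Q)+4n$ and $L(X_{\mathcal Q},X_{\mathcal P})\le7n$.*

*(ii) If $\mathcal Q$ has a single block, then the pair $\{u,u+1\}$ has length $u$ in $X_{\mathcal Q}$.*

*(iii) For integers $b,r\ge1$, an interval of $\binom{b+r-1}{r}$ rows has nested partitions $\mathcal P_0,\dots,\mathcal P_r$, going from singletons to a single block, such that $E(\mathcal P_{j-1},\mathcal P_j)=\binom{b+r}{r+1}$ for every $j$.*

Passing to a coarser partition lengthens the pairs of opposite parity within a child all at once, but $L$ pays for only one such pair per child. The block sizes in (iii) make all steps equally expensive. We prove the lemma after giving its applications.

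**Theorem 5.** *Let $n\to\infty$.*

*(i) If $2\le k=o(\log n)$, there are tie-free columns $X_0,\dots,X_k$ such that, for every $D\in\mathcal D$,*

$$\frac{D(X_0,X_k)}{\sum_jD(X_{j-1},X_j)}\sim\frac{n}{(k!\,n)^{1/k}} .$$

*(ii) For fixed $k\ge2$, there are tie-free columns such that, for $D\in\{d_n,d_n^{\min}\}$,*

$$D(X_0,X_k)-\sum_jD(X_{j-1},X_j)=\frac32-\frac{3k}{k+1}\cdot\frac{\gamma_k(n)}n+O_k\!\left(\frac1n\right).$$

*(iii) For fixed $k\ge2$, the constant $k^k/k!$ in Lemma 1 cannot be replaced by a smaller constant independent of $n$.*

*Proof.* By Theorem 2, only lower bounds are needed. Given nested partitions $\mathcal P_0,\dots,\mathcal P_k$, from finest to coarsest, put $X_j=X_{\mathcal P_j}$ and $E_j=E(\mathcal P_{j-1},\mathcal P_j)$. Lemma 4(i) gives, for each $D\in\mathcal D$,

$$\frac{D(X_0,X_k)}{\sum_jD(X_{j-1},X_j)}\ge\frac{L(X_0,X_k)}{\sum_j(E_j+11n)}. \tag{8}$$

Write $\Gamma=\gamma_k(n)$. Since $k!\ge(k/e)^k$, we have $\Gamma/k\ge n^{1/k}/e\to\infty$. Let $b$ be the least positive integer with $N:=\binom{b+k-1}{k}\ge n$. Then

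$$\frac{(b-1)^k}{k!}\le\binom{b+k-2}{k}<n\le N\le\frac{(b+k-1)^k}{k!}.$$

It follows that

$$b-1<\Gamma\le b+k-1,\qquad n\le N<n\Big(1+\frac{k}{b-1}\Big). \tag{9}$$

In particular, $b\sim b+k\sim\Gamma$ and $N\sim n$.

For (i), let

$$m=\binom{b+k-2}{k-1}=\frac{kN}{b+k-1}\sim\frac{kn}{\Gamma},\qquad q=\big\lfloor\sqrt{n/m}\big\rfloor .$$

Then $q\to\infty$ and $qm=o(n)$. Let $\mathcal P_k$ have a single block. Let $\mathcal P_{k-1}$ consist of an initial block of $n-qm$ rows, followed by $q$ blocks of $m$ rows. To obtain $\mathcal P_0,\dots,\mathcal P_{k-2}$, keep the initial block intact and subdivide each of the others by Lemma 4(iii), with $r=k-1$.

For $j<k$ we have $E_j\le qN+n$. Also $E_k\le(q+1)n\le qN+n$. The last $qm$ rows are singletons in $\mathcal P_0$, so Lemma 4(ii) gives $L(X_0,X_k)\ge(qm-1)(n-qm)$. The right side of (8) is therefore at least

$$\frac{(qm-1)(n-qm)}{k(qN+12n)}\sim\frac mk\sim\frac n\Gamma .$$

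For (ii), apply Lemma 4(iii) with $r=k$, and keep only the first $n$ of the $N$ rows. This does not increase any $E_j$. By (9),

$$E_j\le\binom{b+k}{k+1}=\frac{N(b+k)}{k+1}=\frac{n\Gamma}{k+1}+O_k(n).$$

By Lemma 4(ii), the pairs adjacent in $X_0$ have lengths $1,2,\dots,n-1$ in $X_k$. Hence $L(X_0,X_k)=n(n-1)/2$. Lemma 4(i) now gives (ii).

For the same columns,

$$\Big(\sum_{u=1}^{n-1}u^{1/k}\Big)^k\sim\frac{k^k\,n^{k+1}}{(k+1)^k},\qquad\prod_jL(X_{j-1},X_j)\le(1+o(1))\frac{k!\,n^{k+1}}{(k+1)^k}.$$

This proves (iii). □

Define the *distortion* of $D$ on a table as the least $K$ for which some quasi-metric $\rho$ on the set of column indices satisfies $\rho\le D\le K\rho$ on all pairs of distinct indices. When $D$ is symmetric, we require $\rho$ to be a metric. Let $\Delta_D(n,p)$ be the largest distortion over tie-free tables with $n$ rows and $p$ columns.

**Theorem 6.** *Let $D\in\mathcal D$ and $n,p\ge3$. Then $\Delta_D(n,p)\le n/\log n$ and, with absolute implied constants,*

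$$\Delta_D(n,p)=\Theta\Big(\frac{n^{1-1/k}}{k}\Big),\qquad\text{where } k=\min\{p-1,\lfloor\log n\rfloor\}.$$

*If $n\to\infty$ and $p=o(\log n)$, then $\Delta_D(n,p)\sim n/\gamma_{p-1}(n)$.*

*Proof.* Take $\rho$ to be the shortest-path distance with weights $D$. A shortest path has at most $p-1$ steps, so Theorem 2 gives

$$\Delta_D(n,p)\le\max_{1\le j\le p-1}\frac{n}{\gamma_j(n)}. \tag{10}$$

Conversely, the left side of (8), for any chain in the table, is a lower bound on the distortion.

Since $n=e^{\log n}\ge(\log n)^j/j!$, we have $\gamma_j(n)\ge\log n$ for all $j$. This proves the first claim. It also proves the upper bound in the second claim when $k=\lfloor\log n\rfloor$, because then $n^{1/k}\le e^2$. Otherwise $k=p-1<\log n$. The function $j\mapsto jn^{1/j}$ decreases on $[1,\log n]$, so $\gamma_j(n)\ge jn^{1/j}/e\ge kn^{1/k}/e$ for $j\le k$. Substitute this in (10).

For the lower bound, let $m=\lceil n^{1/k}\rceil$. Let $\mathcal P_j$ have blocks of size $m^j$, with the last block possibly shorter. Every parent has at most $m$ children, so $E_j\le mn$. By (8) and Lemma 4(ii), any table containing these $k+1$ columns has distortion at least

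$$\frac{n-1}{2k(m+11)}.$$

Finally, let $p=o(\log n)$. For large $n$, every $j\le p-1$ satisfies $\gamma_j(n)\ge j+1$. Hence $w_{j+1}(\gamma_j(n))\ge n$, that is, $\gamma_{j+1}(n)\le\gamma_j(n)$. The maximum in (10) is thus attained at $j=p-1$, and Theorem 5(i) matches it. □

*Proof of Lemma 4.* In a folded block that begins at row $s+1$, the row $s+i$ is the $\lceil i/2\rceil$-th from the fold, on the side determined by its parity. So the pair $\{s+i,s+i'\}$ has length

$$\frac{|i-i'|}{2}\ \text{ if the parities agree},\qquad\frac{i+i'-1}{2}\ \text{ if they differ}. \tag{11}$$

This proves (ii).

For (i), note that a parent occupies the same range of ranks in both columns. An adjacent pair joining two parents therefore has length at most the sum of their sizes. In either direction, such pairs contribute at most $2n$. It remains to count pairs within a parent.

Consider first the pairs adjacent in $X_{\mathcal P}$, and use (11) to measure them in $X_{\mathcal Q}$.

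- A pair of equal parity within one child has length $1$. These pairs contribute at most $n$.
- A pair of equal parity joining consecutive children $B,B'$ has length at most $(|B|+|B'|)/2$. These contribute at most $n$.
- Charge a pair of opposite parity to the child $B$ containing its later-listed row. Its length is at most $\nu(B)$. By the rule for starting parities, each child is charged at most once. These contribute at most $E(\mathcal P,\mathcal Q)$.

This proves the first bound.

Now consider a pair adjacent in $X_{\mathcal Q}$ within a parent. It is either of the form $\{u,u+2\}$ or consists of the two smallest rows of the parent. If it lies in one child, it is also adjacent in $X_{\mathcal P}$, and such pairs contribute at most $n$. If it joins children $B\ne B'$, then at most one row lies between these children, so its length in $X_{\mathcal P}$ is at most $|B|+|B'|$. The rows of a child with a given parity are contiguous in $X_{\mathcal Q}$, so each child meets at most four such pairs. They contribute at most $4n$, which proves the second bound.

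For (iii), identify the rows with the integer sequences $b\ge a_r\ge\dots\ge a_1\ge1$, in lexicographic order. Let the blocks of $\mathcal P_j$ be obtained by fixing $a_r,\dots,a_{j+1}$. A child $B\in\mathcal P_{j-1}$ is then specified by $a_r,\dots,a_j$, and $\nu(B)$ counts the sequences $a_j\ge c_j\ge\dots\ge c_1\ge1$. Hence $E(\mathcal P_{j-1},\mathcal P_j)$ counts the sequences

$$b\ge a_r\ge\dots\ge a_j\ge c_j\ge\dots\ge c_1\ge1 .$$

These have $r+1$ terms, so there are $\binom{b+r}{r+1}$ of them. □

## 4 Other Distances

Taking the maximum of the two coefficients allows a chain to use its links in opposite directions. Lemma 1 then no longer applies, and three columns already give a factor linear in $n$.

**Theorem 7.** *Over tie-free columns, the largest value of*

$$\frac{d_n^{\max}(X,Z)}{d_n^{\max}(X,Y)+d_n^{\max}(Y,Z)}$$

*is $\Theta(n)$.*

*Proof.* The upper bound follows from $n-1\le L\le(n-1)^2$.

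For the lower bound, let $Y$ list the rows in their natural order. Let $X$ list them by residue class modulo $2$, and $Z$ by residue class modulo $3$, with each class in increasing order. Then $L(X,Y)\le3n$ and $L(Z,Y)\le5n$.

All but one of the pairs adjacent in $X$ have the form $\{u,u+2\}$, and each of these has length at least $n/3-O(1)$ in $Z$. All but two of the pairs adjacent in $Z$ have the form $\{u,u+3\}$, and each of these has length at least $n/2-O(1)$ in $X$. The ratio is thus at least $n/24-O(1)$. □

Since $d_n(X,X)=3/(n+1)>0$, one may suspect that (2) depends on this positive offset. Dalitz et al. (2024) remove the offset by dividing $\xi_n(X,Y)$ by $\xi_n(Y,Y)$. Without ties, the resulting distance is

$$\tilde d_n(X,Y)=1-\frac{\xi_n(X,Y)}{\xi_n(Y,Y)}=\frac{3\tilde L(X,Y)}{(n-1)(n-2)},\qquad\tilde L=L-(n-1).$$

Its optimal factor is asymptotically the same.

**Theorem 8.** *Let $n\to\infty$ and $2\le k=o(\log n)$. The least $K$ such that*

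$$\tilde d_n(X_0,X_k)\le K\sum_{j=1}^k\tilde d_n(X_{j-1},X_j)$$

*for all tie-free columns satisfies $K\sim n/(k!\,n)^{1/k}$.*

*Proof.* The columns of Theorem 5(i) give the lower bound, because $\tilde L\le L$ and, for those columns, $\tilde L(X_0,X_k)\sim L(X_0,X_k)$.

For the upper bound, use the notation from the proof of Lemma 1. Put $\tilde L_j=\tilde L(X_{j-1},X_j)$, $V=\sum_j\tilde L_j$, and $\Gamma=\gamma_k(n)$. For $j\ge2$, take the measure used in that proof with $\lambda=1$, and reduce each atom by $1$. The resulting measure $\mu$ has total mass $\tilde L_j$ and satisfies $\ell_j(e)\le\ell_{j-1}(e)+\mu(e)$.

Let $q_j(e)$ be given by (4), and set $s=\gamma_{j-1}(\ell_{j-1}(e))+q_j(e)$. Then

$$\ell_j(e)\le w_{j-1}(s)+w_j(s)\le w_j(s+1).$$

Set also $q_1(e)=\ell_1(e)-1$ and $Q(e)=\sum_jq_j(e)$. By induction,

$$\gamma_k(\ell_k(e))\le k+Q(e),\qquad\sum_eQ(e)\le V .$$

For large $n$ we have $\Gamma>k$. Since $\ell_k(e)\le n=w_k(\Gamma)$, convexity of $w_k$ on $[k,\Gamma]$ gives

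$$\ell_k(e)\le w_k(k)+\frac{n}{\Gamma-k}\,Q(e).$$

Only pairs with $\ell_k(e)\ge2$ contribute to $\tilde L(X_0,X_k)$. There are at most $V$ of them. Indeed, at the first $j$ with $\ell_j(e)\ge2$, the pair $e$ is adjacent in $X_{j-1}$ and contributes at least $1$ to $\tilde L_j$. Hence

$$\tilde L(X_0,X_k)\le\Big(w_k(k)+\frac{n}{\Gamma-k}\Big)V .$$

Finally, $\Gamma/k\to\infty$ and $w_k(k)\le\exp(k)=n^{o(1)}$, while $n/\Gamma\ge\sqrt n/k$. The factor is therefore $(1+o(1))\,n/\Gamma$. □

## 5 Random Samples

The tables of Section 3 use an exact alternation of parities. Replacing the parities by coin flips preserves the order of the violation.

Let $U$ be uniform on $[0,1)$, and let $\sigma$ be an independent fair sign. Fix integers $k,m\ge2$, and put $X_0=U$. For $1\le j\le k$, cut $[0,1)$ into $m^{k-j}$ equal cells. If $U$ lies in the cell $[s,s+\lambda)$, set

$$X_j=s+\frac\lambda2+\sigma\,\frac{U-s}2 . \tag{12}$$

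For $j\ge1$, the variable $X_j$ is uniform, lies in the same cell as $U$, and almost surely determines $(U,\sigma)$. Given $U$, it takes two equally likely values at distance $U-s$. By (1),

$$1-\xi(X_0,X_j)=6\cdot\frac14\cdot\frac\lambda2=\frac{3}{4m^{k-j}}. \tag{13}$$

**Theorem 9.** *Fix $k\ge2$, and draw $n$ independent rows from the law (12) with $m=\lceil n^{1/k}\rceil$. With probability tending to one, every $D\in\mathcal D$ satisfies*

$$D(X_0,X_k)\ge\frac{n^{1-1/k}}{33k}\sum_{j=1}^kD(X_{j-1},X_j).$$

*Proof.* Each of the $m^{k-1}$ finest cells receives at most $m$ rows in expectation. By Chernoff's inequality, all of them receive at most $2m$ rows with probability at least $1-m^{k-1}e^{-m/3}\to1$. The rows of such a cell occupy the same ranks in $X_0$ and $X_1$. On this event, $L(X_0,X_1)$ and $L(X_1,X_0)$ are therefore at most $4mn$.

For $j\ge2$, group the rows in each cell of $X_j$ by their sign and their cell of $X_{j-1}$. This gives at most $2m$ groups per cell. Each group is contiguous and has the same internal order in $X_{j-1}$ and $X_j$. In either direction, adjacent pairs within a group contribute at most $n$ to $L$. Those joining groups of the same cell contribute at most $2mn$, and those joining different cells contribute at most $2n$. The total is at most $4mn$.

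Thus, with probability tending to one,

$$\sum_jD(X_{j-1},X_j)\le\frac{12kmn}{n^2-1}.$$

The law of $(X_0,X_k)$ does not depend on $m$. By (13) and the consistency of $\xi_n$, the distance $d_n(X_0,X_k)$ tends to $3/4$ in probability. Since $D\ge d_n/2$ and $(3/8)/12>1/33$, the claim follows. □

The same law settles the population question. Take $k=2$ and any $m\ge2$. Then (13) gives

$$1-\xi(X_0,X_1)=\frac{3}{4m},\qquad 1-\xi(X_0,X_2)=\frac34,$$

and the other four directed coefficients equal $1$. So $1-\xi$ and its average and minimum symmetrizations violate the triangle inequality by the factor $m$, which is arbitrary. The same holds for the distances

$$1-\xi(X,Y)\,\xi(Y,X)\qquad\text{and}\qquad 1-\max\{0,\xi(X,Y)+\xi(Y,X)-1\}$$

of Fuchs and Wang (2024), whose metricity was also left open by Chierichetti et al. (2025).

## 6 Conclusion

On tie-free data, the directed Chatterjee distance and its average and minimum symmetrizations satisfy an approximate triangle inequality, with asymptotically optimal factor $\sqrt{n/2}$. Longer chains raise the factor until it reaches order $n/\log n$, and no tie-free table does worse.

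We have not determined the leading constant in three cases: tables with at least a constant multiple of $\log n$ columns, the distance $d_n^{\max}$, and violations that occur with high probability under independent sampling. Our upper bounds also do not cover tables with ties, where the denominator of $\xi_n$ depends on the column.
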